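# A Short Proof of Controllability of the Continuity Equation for Control-Affine Systems on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a control-affine system on a compact manifold, with controls in a compact convex set. Elamvazhuthi, Liu, Li and Osher proved that a Borel feedback steers the continuity equation from one probability measure to another in time $T$, provided that every point in the support of the target is reachable at time $T$ from every point in the support of the initial measure. We give a short proof of this theorem. We pick one trajectory for each pair of endpoints, with no regard to measurability, and average the trajectories with a Hahn-Banach extension of the integral. The curve of measures and the feedback then come from two Riesz representation theorems. The proof uses no measurable selection, Young measures, disintegration, or compactness of trajectories. It also applies when the two measures merely have a coupling concentrated on reachable pairs.**

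## I. INTRODUCTION

The Benamou-Brenier formulation [4] treats optimal transport as the optimal control of a continuity equation. If the particles must obey a control system, the first question is whether any feedback carries the initial measure to the target. For linear systems this was studied in [7]. For nonlinear control-affine systems on a compact manifold, with a compact convex control set, Elamvazhuthi, Liu, Li and Osher [12, Theorem III.6] showed that reachability between the points of the two supports is sufficient. Their proof has four stages. It approximates both measures by sums of Dirac measures, extracts a limit of Young measures, passes to a barycentric vector field by a lemma of Bernard [5], and recovers a control from that field by a measurable selection theorem [2].

The closest later work, and the simplest complete argument we know of, is due to Elamvazhuthi [9]. It is set in $\mathbb{R}^d$ and replaces reachability between the supports by the existence of a coupling of finite cost. One shows that the optimal trajectory-control pairs form a closed set, selects one pair measurably for each pair of endpoints, and forms a Young measure. A continuous curve of measures is then obtained from [5], and the feedback by disintegration. The flow matching constructions in [10], [11] present the averaging step directly, and take the measurable family of trajectories as given. In the sub-Riemannian setting, Citti, Galeotti and Pinamonti [8] construct such a family using Suslin sets.

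**Contributions:** We prove the theorem of [12], for compact state space and compact convex control set, without a measurable family of trajectories and without a limit of Young measures. The observation is that a finitely additive average of the trajectories is enough, and such an average can be applied to any bounded function. The only delicate point is to exchange the average with an integral in time. This is possible because the trajectories share a Lipschitz constant. The same fact gives the continuity of the curve of measures. Hence no topology or $\sigma$-algebra on trajectories or controls is needed, and neither is any closure or stability property of the control system.

The ingredients are classical. Extending an integral to all bounded functions goes back to Banach [3], and using the Hahn-Banach theorem to lift a measure through a surjection is a known alternative to selection (see [6, Section 9.1]). Obtaining a velocity field by duality is the method of [1, Theorem 8.3.1]. The idea of averaging open-loop controls into a feedback underlies [5], [9], [10], [12], and the coupling hypothesis is taken from [9]. What we contribute is the proof that results from combining them.

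Section II states the problem and the three textbook facts that we use. Section III contains the whole proof. Section IV shows that the same construction bounds the transport cost.

## II. PROBLEM FORMULATION

We work in the setting of [12, Section III]. Let $M$ be a compact smooth manifold without boundary, and let $g_0,\dots,g_n$ be smooth vector fields on $M$. Let $U\subset\mathbb{R}^n$ be nonempty, compact and convex. Fix $T>0$, and write $I=[0,T]$ and

$$f(x,v)=g_0(x)+\sum_{i=1}^n v_i\,g_i(x). \tag{II.1}$$

**Definition II.1.** *A pair $(x,v)$ is **admissible** if $v:I\to U$ is measurable, $x:I\to M$ is absolutely continuous, and $\dot x(t)=f(x(t),v(t))$ for almost every $t$. A point $b$ is **reachable** from $a$ if some admissible pair has $x(0)=a$ and $x(T)=b$.*

Let $\mathcal{P}(X)$ denote the Borel probability measures on $X$. A curve $\mu:I\to\mathcal{P}(M)$ is narrowly continuous if $t\mapsto\int\psi\,d\mu_t$ is continuous for each $\psi\in C(M)$. Given $\mu_0,\mu_T\in\mathcal{P}(M)$, the problem is to find a narrowly continuous curve with these endpoints, and a Borel feedback $u:I\times M\to U$, such that

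$$\int_I\int_M\big[\partial_t\phi+\partial_x\phi\cdot f(x,u(t,x))\big]\,d\mu_t\,dt=\int_M\phi(T,\cdot)\,d\mu_T-\int_M\phi(0,\cdot)\,d\mu_0 \tag{II.2}$$

for all $\phi\in C^1(I\times M)$. This is the weak form of $\partial_t\mu+\nabla\cdot(f(\cdot,u)\mu)=0$. As in [12], the problem concerns existence, and uniqueness of the solution for the given feedback is not asserted.

We use the following facts, in which $X$ is a compact metrizable space.

**(F1)** Let $s$ be a sublinear functional on a real vector space. A linear functional on a subspace that is bounded above by $s$ has a linear extension to the whole space that is bounded above by $s$ [14, Theorem 3.2].

**(F2)** A positive linear functional on $C(X)$ that sends $1$ to $1$ is integration against a unique element of $\mathcal{P}(X)$ [13, Theorem 2.14].

**(F3)** If $\lambda$ is a finite Borel measure on $X$, then $C(X)$ is dense in $L^q(\lambda)$ for $1\le q<\infty$, and the dual of $L^1(\lambda)$ is $L^\infty(\lambda)$ [13, Theorems 3.14 and 6.16]. Thus a linear functional $\ell$ on $C(X)$ with $|\ell(\psi)|\le R\int|\psi|\,d\lambda$ has the form $\ell(\psi)=\int\psi w\,d\lambda$ for a bounded Borel function $w$.

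## III. CONTROLLABILITY

In this section $\gamma\in\mathcal{P}(M\times M)$ has marginals $\mu_0$ and $\mu_T$, and $Z$ is a Borel set with $\gamma(Z)=1$ such that $b$ is reachable from $a$ for every $(a,b)\in Z$. The case treated in [12] is

$$\gamma=\mu_0\otimes\mu_T,\qquad Z=\operatorname{supp}\mu_0\times\operatorname{supp}\mu_T. \tag{III.1}$$

For each $z=(a,b)\in Z$, choose any admissible pair $(x_z,v_z)$ with $x_z(0)=a$ and $x_z(T)=b$. The dependence on $z$ is arbitrary. The **idea of the proof** is to average the chain rule along $x_z$ over $z$.

To define the average, note that $\int_Z h\,d\gamma\le\sup_Z h$ for bounded Borel $h$. By (F1), the integral extends to a linear functional $E$ on *all* bounded functions $h:Z\to\mathbb{R}$, with $E[h]\le\sup_Z h$. Applying this also to $-h$ gives

$$\inf_Z h\le E[h]\le\sup_Z h. \tag{III.2}$$

So $E$ is monotone, $E[1]=1$, and $|E[h]|\le\|h\|_\infty$. Below, $E$ always acts on the variable $z$.

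We first construct the curve of measures.

**Proposition III.1.** *There is a narrowly continuous curve $\mu:I\to\mathcal{P}(M)$ from $\mu_0$ to $\mu_T$ such that the measure $d\lambda=d\mu_t\,dt$ on $I\times M$ satisfies*

$$\int\psi\,d\lambda=E\Big[\int_I\psi(t,x_z(t))\,dt\Big]\qquad\text{for all }\psi\in C(I\times M). \tag{III.3}$$

*Proof.* By (F2), the formula

$$\int_M\psi\,d\mu_t=E[\psi(x_z(t))],\qquad\psi\in C(M),$$

defines $\mu_t\in\mathcal{P}(M)$ for every $t\in I$. At $t=0$ and $t=T$, the function being averaged is $\psi(a)$ or $\psi(b)$. These are Borel functions of $z$, so we recover the two marginals of $\gamma$.

Now let $\psi\in C(I\times M)$ and put $h_t(z)=\psi(t,x_z(t))$. In any Riemannian metric, all the curves $x_z$ are Lipschitz with constant $\max_{M\times U}|f|$. Since $\psi$ is uniformly continuous, $\|h_t-h_s\|_\infty\to0$ as $|t-s|\to0$. It follows that $t\mapsto E[h_t]=\int\psi(t,\cdot)\,d\mu_t$ is continuous, which gives narrow continuity. It also follows that the Riemann sums $\frac TN\sum_{k=1}^N h_{kT/N}(z)$ converge to $\int_I h_t(z)\,dt$ uniformly in $z$. Applying $E$ to these sums and letting $N\to\infty$ gives (III.3). ∎

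The feedback is the density of the averaged control with respect to $\lambda$.

**Proposition III.2.** *There is a Borel map $u:I\times M\to U$ such that, for $i=1,\dots,n$,*

$$\int\psi\,u_i\,d\lambda=E\Big[\int_I\psi(t,x_z(t))\,v_{z,i}(t)\,dt\Big]\qquad\text{for all }\psi\in C(I\times M). \tag{III.4}$$

*Proof.* Let $R=\max_{v\in U}|v|$. The right side of (III.4) is linear in $\psi$. By monotonicity of $E$, and (III.3) applied to $|\psi|$, its absolute value is at most $R\int|\psi|\,d\lambda$. So (F3) gives bounded Borel functions $u_i$ satisfying (III.4).

It remains to check the values of $u$. For $\xi\in\mathbb{Q}^n$, let $\sigma(\xi)=\max_{v\in U}\xi\cdot v$. For every continuous $\psi\ge0$, (III.3) and (III.4) give

$$\int\psi\,\big(\sigma(\xi)-\xi\cdot u\big)\,d\lambda=E\Big[\int_I\psi(t,x_z(t))\,\big(\sigma(\xi)-\xi\cdot v_z(t)\big)\,dt\Big]\ge0.$$

Hence $\xi\cdot u\le\sigma(\xi)$ holds $\lambda$-almost everywhere. The compact convex set $U$ is the intersection of the countably many sets $\{v:\xi\cdot v\le\sigma(\xi)\}$. So the Borel set $\{u\notin U\}$ is $\lambda$-null, and we redefine $u$ on it to be a fixed point of $U$. ∎

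The theorem now follows from the chain rule. Its last sentence is [12, Theorem III.6].

**Theorem III.3.** *Let $M$ be compact, and let $U$ be compact and convex. Suppose that $\mu_0,\mu_T\in\mathcal{P}(M)$ have a coupling concentrated on a Borel set of pairs $(a,b)$ with $b$ reachable from $a$. Then there are a Borel feedback $u:I\times M\to U$ and a narrowly continuous curve $\mu$ from $\mu_0$ to $\mu_T$ that satisfy* (II.2). *In particular, this holds if every point of $\operatorname{supp}\mu_T$ is reachable from every point of $\operatorname{supp}\mu_0$.*

*Proof.* Take $\mu$ and $u$ from the two propositions. Given $\phi\in C^1(I\times M)$, define the continuous functions

$$\psi_0=\partial_t\phi+\partial_x\phi\cdot g_0,\qquad\psi_i=\partial_x\phi\cdot g_i\quad(i=1,\dots,n).$$

For each $z=(a,b)\in Z$, the chain rule along $x_z$ gives

$$\int_I\Big[\psi_0(t,x_z(t))+\sum_{i=1}^n\psi_i(t,x_z(t))\,v_{z,i}(t)\Big]dt=\phi(T,b)-\phi(0,a).$$

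Apply $E$ to both sides. By (III.3) and (III.4), the left side becomes $\int(\psi_0+\sum_i\psi_iu_i)\,d\lambda$, which is the left side of (II.2). The right side is a bounded Borel function of $z$, so its average is its integral against $\gamma$, which is the right side of (II.2). The last assertion is the case (III.1). ∎

**Remark III.4.** The functional $E$ need not be countably additive, and no Fubini or dominated convergence theorem has been used for it. It is exchanged with a time integral only in (III.3), where the Riemann sums converge uniformly. The controls $v_z$, which have no regularity in time, always stay inside the time integral.

**Remark III.5.** The vector field version [12, Theorem III.5] also follows. There $U$ is only compact, but each set $f(x,U)$ is convex. Apply Theorem III.3 with the compact convex control set $\operatorname{conv}U$. Since $f$ is affine in the control, the Borel field $V(t,x)=f(x,u(t,x))$ takes values in $f(x,\operatorname{conv}U)=\operatorname{conv}f(x,U)=f(x,U)$.

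## IV. TRANSPORT COST

The measurable selection in [9] also serves to bound the dynamical cost by the cost of a coupling. In the compact setting, a bound of this kind follows from (III.3) and (III.4). This section is not needed for Theorem III.3.

Let $1\le p<\infty$, and let $L(v)=\frac1p\sum_i|v_i|^p$ be the running cost used in [12].

**Proposition IV.1.** *Let $M$, $U$, $\gamma$ and $Z$ be as in Section III, and let $c:Z\to\mathbb{R}$ be bounded and Borel. Suppose that the endpoints of each $z\in Z$ are joined by an admissible pair with $\int_I L(v(t))\,dt\le c(z)$. Then $\mu$ and $u$ in Theorem III.3 can be chosen so that*

$$\int_I\int_M L(u(t,x))\,d\mu_t\,dt\le\int_Z c\,d\gamma. \tag{IV.1}$$

*Proof.* Use these admissible pairs as $(x_z,v_z)$. First let $p>1$ and $q=p/(p-1)$. For $\psi_1,\dots,\psi_n\in C(I\times M)$, combine (III.3) and (III.4) with Young's inequality $rs-\frac1q|r|^q\le\frac1p|s|^p$ to get

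$$\sum_{i=1}^n\int\Big(\psi_iu_i-\frac1q|\psi_i|^q\Big)d\lambda\le E\Big[\int_I L(v_z(t))\,dt\Big]\le E[c]=\int_Z c\,d\gamma.$$

By density, this holds for all $\psi_i\in L^q(\lambda)$. Taking $\psi_i=|u_i|^{p-1}\operatorname{sgn}u_i$ gives (IV.1).

For $p=1$, the same computation gives $\sum_i\int\psi_iu_i\,d\lambda\le\int_Z c\,d\gamma$ for continuous $\psi_i$ with $|\psi_i|\le1$. Letting these functions tend to $\operatorname{sgn}u_i$ in $L^1(\lambda)$ gives (IV.1). ∎

## V. CONCLUSION

For control-affine systems with compact state space and compact convex control set, the controllability theorem of [12] follows by averaging the chain rule over an arbitrary family of trajectories. The proof rests on the facts (F1)–(F3) and on a uniform bound for the speed.

The average is obtained non-constructively, so the proof does not provide a sampling algorithm as in [10]. We have also not treated noncompact state spaces or unbounded controls, for which we refer to [9].
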